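# Convergence or Chaos of Beliefs under Cognitive Biases in Arbitrary Influence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polarization model of Alvim, Amorim, Knight, Quintero and Valencia on arbitrary directed influence graphs, where consensus can fail. We show that under their confirmation-bias factor $1-|d|$, where $d$ is the disagreement between two agents, beliefs converge on every graph and from every initial configuration. This is sharp: for the factor $1-\lambda|d|$ with any $\lambda>1$, or $(1-|d|)^p$ with any $p>1$, some graphs are chaotic. More generally, we classify all families of sufficiently smooth disagreement biases that have positive slope at $0$ and slope at most $1$ everywhere. If an explicit linear differential inequality has a positive solution, beliefs that start strictly between $0$ and $1$ converge on every graph in which agents keep some weight on their own belief. Otherwise, influence graphs can approximately simulate every continuous self-map of a cube, and it is PSPACE-hard to tell whether Esteban–Ray polarization will eventually be low or high.

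## 1 Introduction

People tend to discount opinions that are far from their own. Alvim et al. [1] model this *confirmation bias* by letting an agent multiply a disagreement $d$ by the factor $1-|d|$ before reacting to it. They prove that on a strongly connected influence graph the agents still reach consensus, unless all of them start with belief $0$ or $1$.

Lasting disagreement therefore belongs mainly to graphs that are not strongly connected, such as the *unrelenting influencers* of [1], where two media outlets pull a population in opposite directions. Later work characterizes consensus on such graphs for a large class of biases [3,5]. It does not say what happens when consensus fails. In particular, it does not say whether beliefs settle at all, so that there is a long-run polarization to measure.

The difficulty is that the reaction $d(1-|d|)$ decreases for $d>1/2$. An agent can move against one influencer and overreact to another, so the update neither preserves order nor shrinks ordinary distances. In this paper we determine exactly which smooth biases nevertheless guarantee convergence.

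**Main Contributions.** For the smooth biases of Def. 1, and graphs in which every agent keeps some weight on her own belief, we prove the following.

1. A family of biases guarantees convergence on all graphs, from all initial beliefs in $(0,1)$, if and only if it has a *gauge*, which is a positive solution of the linear inequality (G) below (Th. 3).
2. A family without a gauge can approximately simulate every continuous self-map of a cube. It produces chaos and oscillating polarization, and predicting its long-run polarization is PSPACE-hard (Th. 2, Cor. 1).
3. Under the confirmation bias of [1], beliefs converge on every graph, even if some of them start at $0$ or $1$. If no source component starts entirely at $0$ and $1$, the limit depends only on the source components (Th. 5).
4. This bias lies exactly on the boundary between the two regimes. We describe all biases that can be mixed with it without losing convergence, and we give exact thresholds for four families of confirmation-bias factors (Th. 4, Cor. 2).

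Sec. 2 reviews earlier work, Sec. 3 fixes the model, and Sec. 4 gives two examples. The results are proved in Secs. 5–7 and Appendix A.

## 2 Related Work

**Polarization and consensus.** The closest work is [1], its journal version [2], and the model of [3], in which every edge carries its own bias function. For continuous biases that move an agent part of the way towards her influencer, [3] shows that consensus holds exactly when the source components converge to a common value. Its counterexamples to convergence use biases outside that class. Extensions to more general biases and to changing graphs [4,5] also concern consensus.

**Convergence without consensus.** For linear updates with stubborn agents, convergence is classical [7]. For state-dependent weights it is known under reciprocity conditions [8], which one-way influence violates. Abedinzadeh and Akyol [9] prove convergence in a model with confirmation bias towards information sources, under a contraction condition on the weights. Brooks, Chodrow and Porter [10] study a smooth bounded-confidence model with zealots on undirected graphs, mainly in limiting regimes and on special topologies. I know of no earlier exact criterion covering all directed graphs.

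**Complex dynamics.** Chazelle [11] shows that averaging systems whose graph is chosen as a function of the state can be chaotic and can simulate Turing machines. Etesami and Touri [12] have announced a non-convergent heterogeneous Hegselmann–Krause system. Here the graph is fixed, the update is continuous, and the bias is given in advance.

**Techniques.** Dividing a perturbation by a positive function to obtain a maximum principle is an idea I take from the work of Jäger and Kaul on harmonic maps [13]. The log-odds distance of Sec. 7 is Hilbert's metric on an interval [14]. The alternative between a potential function and a hardness gadget is modelled on the theory of spin systems [15,16]. The two-phase clock of Sec. 6.3 follows Branicky [17].

## 3 Background: The Model

### 3.1 Static elements of the model

There is a set $\mathcal A$ of $n$ *agents*. A *belief configuration* is a vector $B\in[0,1]^{\mathcal A}$. It is *interior* if no entry is $0$ or $1$.

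To measure polarization, divide $[0,1]$ into a fixed number, at least two, of equal bins. Let $y_k$ be the midpoint of bin $k$, and let $\pi_k$ be the fraction of agents whose belief lies in it. The *Esteban–Ray polarization* [6] is
$$\rho(B)=K\sum_{k,l}\pi_k^{1+\alpha}\pi_l\,|y_k-y_l|,$$
for fixed $K,\alpha>0$. We write $\rho_*>0$ for its value on a population split equally between two adjacent bins.

### 3.2 Dynamic elements of the model

An *influence graph* assigns a weight $w_{ji}\ge0$ to the influence of $j$ on $i$, with $w_{ii}=0$ and $\sum_j w_{ji}<1$ for every $i$. It is *standard* if all weights are at most $1/n$. The graphs of [1], where $w_{ji}=\mathcal I_{j,i}/n$, are exactly the standard ones. The normalization of [2] also gives influence graphs in our sense.

An agent is *stubborn* if nobody influences her. A *source component* is a strongly connected component that receives no influence from outside.

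**Definition 1 (Bias).** A *bias* is a continuous function $\beta:[-1,1]\to\mathbb R$ that is $C^1$ on $(-1,1)$, is $C^2$ on $(-1,1)\setminus\{0\}$, and satisfies $\beta(0)=0$, $\beta'(0)>0$ and $\beta'\le1$.

Biases need not be odd, and they may repel at large disagreements. The confirmation bias of [1] is
$$\phi(d)=d(1-|d|).$$

**Definition 2 (Society).** Let $\mathcal B$ be a nonempty family of biases. A *$\mathcal B$-society* is an influence graph with a bias $\beta_{ij}\in\mathcal B$ on each edge $j\to i$. Its beliefs evolve by $B^{t+1}=\mu(B^t)$, where
$$\mu(B)_i=B_i+\sum_j w_{ji}\,\beta_{ij}(B_j-B_i).\tag{1}$$
As in [3], values outside $[0,1]$ are truncated. An *equilibrium* is a fixed point of $\mu$.

Truncation will not occur along any run that we use. Since $\beta'\le 1$ and $\sum_jw_{ji}<1$, the right-hand side of (1) is strictly increasing in $B_i$. We call this property *self-monotonicity*.

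## 4 Motivating Examples

Both examples use the bias $\phi$.

**Example 1 (Inversion and overreaction).** An agent listens to stubborn agents at $0.1$ and $0.9$, with weights in the ratio $7:3$. She is in equilibrium at $0.2$. The derivatives of this equilibrium with respect to the two stubborn beliefs are $14/11$ and $-3/11$. Amplification and negation are the ingredients of digital circuits, so one might expect large graphs to compute.

Now measure a small change at belief $x$ in units of $x(1-x)$. The total sensitivity becomes $\frac{17}{11}\cdot\frac{0.09}{0.16}=\frac{153}{176}<1$. We shall see that this choice of units works for every graph.

**Example 2 (Radical influencers).** An agent listens to stubborn agents at $0$ and $1$, with weights $w_0$ and $w_1$. Her update is $x\mapsto x+(w_1-w_0)x(1-x)$. If $w_0=w_1$, every belief is an equilibrium. Otherwise she has no equilibrium in $(0,1)$. For this reason the beliefs $0$ and $1$ need a separate argument, given in Appendix A.

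## 5 Convergence under a Gauge

### 5.1 Gauges

The next definition generalizes the change of units in Example 1.

**Definition 3 (Gauge).** A *gauge* for $\mathcal B$ is a locally Lipschitz function $h:(0,1)\to(0,\infty)$ such that
$$|\beta'(y-x)|\,h(y)-\beta'(y-x)\,h(x)\ \le\ h'(x)\,\beta(y-x)\tag{G}$$
for every $\beta\in\mathcal B$, every $y\in(0,1)$, and every $x$ at which $h$ is differentiable.

For instance, $h=1$ is a gauge if all biases are nondecreasing. Throughout this section $h$ is a gauge for $\mathcal B$. We put
$$\Lambda(x)=\int_{1/2}^x\frac{dz}{h(z)},\qquad \operatorname{dist}(x,y)=|\Lambda(x)-\Lambda(y)|.$$
The distance between two interior configurations is the largest distance between corresponding entries.

**Lemma 1 (Belief Bounds).** *Every $\beta\in\mathcal B$ satisfies $0<\beta(d)/d\le1$ for $0<|d|<1$. Hence $\min B\le\mu(B)_i\le\max B$. Moreover, if $h$ is differentiable at $x$, $0<d<1-x$ and $0<e<x$, then*
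$$-\frac{\beta'(d)}{\beta(d)}\le\frac{h'(x)}{h(x)}\le\frac{\beta'(-e)}{|\beta(-e)|}.\tag{2}$$

*Proof.* Dropping the first term of (G) gives $-\beta'(d)h(x)\le h'(x)\beta(d)$ whenever $x+d\in(0,1)$. Suppose $\beta$ has a first zero $d_0\in(0,1)$. Choose a point of differentiability $x<1-d_0$. Then $(\log\beta)'\ge-h'(x)/h(x)$ on $(0,d_0)$, so $\beta$ cannot tend to $0$ at $d_0$. Negative arguments are symmetric.

Dividing the same inequality by $\beta$ gives (2). The bound $\beta(d)/d\le1$ follows from $\beta'\le1$. Thus (1) is a convex combination of current beliefs. ∎

The integrated form of (G) compares the pull on an agent in two situations.

**Lemma 2 (Comparison).** *Let $x<x'$ and $y,y'$ lie in $(0,1)$, with $\operatorname{dist}(y,y')\le\operatorname{dist}(x,x')$. Then for every $\beta\in\mathcal B$,*
$$\frac{\beta(y'-x')}{h(x')}\le\frac{\beta(y-x)}{h(x)}.$$
*If (G) is strict at all pairs of distinct points, equality forces $y=x$ and $y'=x'$.*

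*Proof.* Let $\ell=\operatorname{dist}(x,x')$ and write $\Lambda(y')-\Lambda(y)=\theta\ell$, with $|\theta|\le1$. For $s\in[0,1]$ define $x_s,y_s$ by $\Lambda(x_s)=\Lambda(x)+s\ell$ and $\Lambda(y_s)=\Lambda(y)+s\theta\ell$. Put $d_s=y_s-x_s$.

The function $q(s)=\beta(d_s)/h(x_s)$ is Lipschitz, and $s\mapsto x_s$ is a $C^1$ diffeomorphism onto $[x,x']$. So for almost every $s$,
$$q'(s)=\frac{\ell}{h(x_s)}\Big(\theta\beta'(d_s)h(y_s)-\beta'(d_s)h(x_s)-h'(x_s)\beta(d_s)\Big)\le0.$$
In the strict case, $q(1)=q(0)$ forces $d_s=0$ for almost every $s$, hence for every $s$. ∎

### 5.2 Convergence on arbitrary graphs

The update can increase the distance between two runs. We show that it never increases the distance to an equilibrium.

**Lemma 3 (Invariant Boxes).** *Let $B^*$ be an interior equilibrium, and let $B$ be interior with $\operatorname{dist}(B,B^*)\le s$, where $s>0$. Then $\operatorname{dist}(\mu(B)_i,B_i^*)\le s$ for every $i$. If equality holds, then $\mu(B)_i=B_i$.*

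*Proof.* Suppose $\Lambda(\mu(B)_i)\ge\Lambda(B^*_i)+s$. Then there is $U\in(0,1)$ with $\Lambda(U)=\Lambda(B_i^*)+s$, and $B_i\le U\le\mu(B)_i$. By Lem. 2,
$$\sum_jw_{ji}\beta_{ij}(B_j-U)\le\frac{h(U)}{h(B_i^*)}\sum_jw_{ji}\beta_{ij}(B_j^*-B_i^*)=0.$$
Self-monotonicity gives $\mu(B)_i\le U$, strictly if $B_i<U$. Hence $B_i=U=\mu(B)_i$. The lower side is symmetric. ∎

**Theorem 1 (Belief Convergence).** *If $\mathcal B$ has a gauge, then in every $\mathcal B$-society beliefs converge from every interior configuration. The limit depends continuously on that configuration.*

*Proof.* We use induction on the number of non-stubborn agents. If there are none, nothing moves.

By Lem. 1, $\mu$ preserves the set of configurations that have entries in $[\min B^0,\max B^0]$ and agree with $B^0$ on the stubborn agents. Brouwer's theorem gives an equilibrium $B^*$ in this set. By Lem. 3, $\operatorname{dist}(B^t,B^*)$ decreases to some $s\ge0$. If $s=0$ we are done.

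Otherwise, let $Y$ be an accumulation point of $(B^t)$ and let $Y^t=\mu^t(Y)$. Every $Y^t$ is an accumulation point, so the sets
$$T_t=\{i:\operatorname{dist}(Y_i^t,B_i^*)=s\}$$
are nonempty. By Lem. 3, $i\in T_{t+1}$ implies $Y_i^{t+1}=Y_i^t$, and hence $i\in T_t$. Some agent $i$ therefore belongs to every $T_t$, and $Y_i^t$ is constant. She is not stubborn, because $s>0$.

Deleting the edges into $i$ leaves the run $(Y^t)$ unchanged. By induction it converges to some $\bar Y$. This is an equilibrium of the original society and an accumulation point of $(B^t)$. Since $\operatorname{dist}(B^t,\bar Y)$ is nonincreasing, $B^t\to\bar Y$.

Finally, given $\varepsilon>0$, choose $T$ with $\operatorname{dist}(B^T,\bar Y)<\varepsilon$. Runs starting close enough to $B^0$ satisfy the same inequality at time $T$, and by Lem. 3 at all later times. This proves continuity. ∎

## 6 Computation in the Absence of a Gauge

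In this section we show that a family without a gauge can amplify signals, and that amplification is enough for general computation. Fix $\beta_0\in\mathcal B$ and any reference belief $a\in(0,1)$.

### 6.1 Influence circuits

**Definition 4 (Circuit).** A *circuit* is a finite rooted tree with edges directed towards the root. Each node $i$ has a *base belief* $x_i\in(0,1)$. Each edge $j\to i$ has a weight $\omega_{ji}>0$ and a bias $\beta_{ij}\in\mathcal B$, and satisfies $x_j\ne x_i$. Every inner node is *balanced* and *stable*:
$$\sum_j\omega_{ji}\beta_{ij}(x_j-x_i)=0,\qquad D_i:=\sum_j\omega_{ji}\beta_{ij}'(x_j-x_i)>0.\tag{3}$$
A leaf is either constant or labelled by an input variable, and labels may repeat. The circuit goes *from $x$ to $y$* if its labelled leaves have base belief $x$ and its root has base belief $y$.

Displace every leaf labelled $k$ by $u_k$. The implicit function theorem, applied from the leaves to the root, gives $C^2$ functions $X_i(u)$ near $u=0$ that have $X_i(0)=x_i$ and satisfy (3). Their gradients obey
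$$\nabla X_i(0)=\frac1{D_i}\sum_j\omega_{ji}\beta'_{ij}(x_j-x_i)\nabla X_j(0).\tag{4}$$
The *response* $R(u)$ is the displacement of the root. For a circuit with one variable, the *gain* is $R'(0)$. Substituting copies of circuits for labelled leaves composes responses.

To *anchor* a node with base belief $x$, we give it constant children at $x\pm r$ with bias $\beta_0$. Here $r$ is so small that $x\pm r\in(0,1)$ and $\beta_0'>0$ on $[-r,r]$. One anchor of suitable weight balances the node. A pair of anchors whose pulls cancel increases $D_i$ by any chosen positive amount.

**Lemma 4 (Transport).** *For each compact interval $J\subset(0,1)$ there is $C$ such that, for all $x,y\in J$, some circuit from $x$ to $y$ has gain at least $e^{-C|x-y|}$.*

*Proof.* For $x=y$ use a single leaf. Choose one $r$ that works throughout $J$, and let $0<|x-y|\le r$. Let a node at $y$ listen to a labelled leaf at $x$, with weight $1$ and bias $\beta_0$. Balance it with an anchor, whose weight is $O(|x-y|)$. By (4) the gain is $1/(1+O(|x-y|))$. For distant points, compose such circuits. ∎

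The next lemma is the main step of the classification. It shows that the largest sensitivity attainable at each belief, if finite, is a gauge.

**Lemma 5 (Gauge or Amplifier).** *If the gains of circuits from $a$ to $a$ are bounded in absolute value, then $\mathcal B$ has a gauge.*

*Proof.* Let $h(x)$ be the supremum of $\|\nabla R(0)\|_1$ over all circuits from $a$ to $x$, with any number of variables.

Suppose a circuit from $a$ to $a$ has norm $g>1$. Substituting for each variable a copy of the circuit with fresh variables, and repeating, gives norm $g^k$ for every $k$. The partial derivatives of one sign contribute at least $g^k/2$. Identify those variables and make the others constant. The resulting gains are unbounded, a contradiction. So $h(a)=1$.

Lem. 4 gives $h(y)\ge e^{-C|x-y|}h(x)$ on each compact interval. Hence $h$ is finite, positive and locally Lipschitz.

Next take finitely many $y_k\ne x$, $\beta_k\in\mathcal B$ and $\omega_k>0$ with $\sum_k\omega_k\beta_k(y_k-x)=0$. Put
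$$S=\sum_k\omega_k|\beta_k'(y_k-x)|\,h(y_k),\qquad D=\sum_k\omega_k\beta_k'(y_k-x).$$
Let a node at $x$ listen, with these weights and biases, to nearly optimal circuits from $a$ to the $y_k$, on disjoint sets of variables. Anchors raise its stability coefficient to any $D'>\max(D,0)$, so (4) gives $h(x)\ge S/D'$. Thus $S\le\max(D,0)\,h(x)$. The case $D<0$ is impossible, since it implies $S>0$. Therefore
$$S\le D\,h(x).\tag{5}$$

Now let $h$ be differentiable at $x$. For $y=x$, (G) is trivial. For $y\neq x$, write $P=\beta(y-x)$ and let $Q$ be the left-hand side of (G). If $P=0$, then (5) gives $Q\le0$. Otherwise, apply (5) to two neighbours. The first is $y$, with bias $\beta$ and weight $1$. The second is $x+e$, with bias $\beta_0$ and weight $-P/\beta_0(e)$, where $e$ is small and has the sign of $-P$. We obtain
$$Q\le P\,\frac{\beta_0'(e)\,\big(h(x+e)-h(x)\big)}{\beta_0(e)}.$$
As $e\to0$, the right-hand side tends to $Ph'(x)$. This is (G). ∎

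### 6.2 Arithmetic

In Lemmas 6–8 we assume that $\mathcal B$ has no gauge.

**Lemma 6 (Linear Forms and Squares).**

1. *For all $x,y\in(0,1)$, every real number is the gain of a circuit from $x$ to $y$.*
2. *Every vector is $\nabla R(0)$ for a circuit from $a$ to $a$.*
3. *Some circuit from $a$ to $a$ has response $u^2+o(u^2)$.*

*Proof.* Since $h=1$ is not a gauge, $\beta'(d_*)<0$ for some $\beta\in\mathcal B$ and some $d_*\neq0$.

(1) An anchored node that listens to its input through $\beta$, at disagreement $d_*$, has negative gain. Together with Lems. 4 and 5, this gives circuits from $x$ to $y$ with arbitrarily large gains of both signs. Extra anchors at the root multiply the gain by any factor in $(0,1]$. A constant leaf has gain $0$.

(2) Fix $y\ne a$ with $\beta_0'(y-a)>0$. Let an anchored node at $a$ listen through $\beta_0$ to one circuit from $a$ to $y$ for each variable. Choose the gains of these circuits by (1).

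(3) Assume $d_*>0$; the other case is symmetric. Fix $y\in(d_*,1)$ and circuits from $a$ to $y$ with responses $R_\pm$ and gains $\pm1$. Put $\kappa=(R_+''(0)+R_-''(0))/2$. There is $d\in(0,y)$ with
$$\beta''(d)+\kappa\beta'(d)\ne0,$$
since otherwise $\beta'(d)=\beta'(0)e^{-\kappa d}$ would be positive throughout $(0,y)$.

Give both circuits the same variable. Let an anchored node at $y-d$ listen to both, with weight $1$ and bias $\beta$. Its response has $R'(0)=0$. Differentiating its balance equation twice gives
$$D\,R''(0)=2\beta''(d)+2\kappa\beta'(d)\ne0,$$
where $D$ is its stability coefficient. Follow this node by a circuit from $y-d$ to $a$ of gain $2/R''(0)$. ∎

A circuit is *regular* on a box of displacements if the $X_i$ extend to $C^1$ functions near that box, with values in $(0,1)$, that satisfy (3) throughout. Every circuit is regular on a small box around $0$. A composition is regular wherever each of its parts operates in a box on which it is regular.

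**Lemma 7 (Polynomials).** *Let $P$ be a polynomial with $P(0)=0$, and write $\varepsilon=2^{-m}$. There are circuits from $a$ to $a$, with responses $R_m$, such that the following holds for every compact box $Z$. The $m$-th circuit is regular on $\varepsilon Z$ for all large $m$, and $\varepsilon^{-1}R_m(\varepsilon z)\to P(z)$ uniformly on $Z$.*

*Proof.* The functions with this property are closed under composition, and they include all linear forms by Lem. 6(2). Since $4zz'=(z+z')^2-(z-z')^2$, it remains to treat $z^2$.

Let $A$ be the response of a circuit from $a$ to $a$ with gain $2$. Near $0$ we have $A(u)=2u(1+\theta)$ with $|\theta|\le C|u|$. If $2^m|u|$ is small, induction gives $|A^k(u)|\le2^{k+1}|u|$ for $k\le m$, because the errors $\theta$ along the way sum to at most $C2^{m+1}|u|$. Hence $m$ copies in series are all regular at their inputs, and
$$A^m(u)=2^mu\,\big(1+O(2^m|u|)\big),$$
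with a constant independent of $m$.

Let $Q$ be the response from Lem. 6(3). Then $Q(\varepsilon z)=\varepsilon^2(z^2+o(1))$, and so $A^m(Q(\varepsilon z))=\varepsilon(z^2+o(1))$. ∎

A constant term is obtained from one extra variable held at $z=1$. By the Weierstrass theorem, rescaled responses therefore approximate every continuous function on a box.

### 6.3 Simulating dynamical systems

So far circuits are static objects. We now connect them to slow agents, called *registers*. A map is *built from* a set $\mathcal V$ of functions if each of its components is a member of $\mathcal V$ applied to some of the coordinates.

**Lemma 8 (Vector Fields).** *Let $\mathcal V$ be a finite set of continuous functions on $[-2,2]^r$, and let $\delta>0$. For every sufficiently small $\varepsilon=2^{-m}$ there are $L,\kappa>0$ with the following property.*

*Let $V:[-2,2]^N\to\mathbb R^N$ be built from $\mathcal V$, and let $n\ge LN$. There is a standard $\mathcal B$-society of $n$ agents, $N$ of them registers, and for each $z^0\in[-2,2]^N$ an interior initial configuration depending continuously on $z^0$, such that the registers have beliefs $a+\varepsilon z^t$ with*
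$$z^{t+1}=z^t+\eta\,\big(V(z^t)+e^t\big),\qquad\|e^t\|_\infty\le\delta,\qquad\eta=\kappa/n\le\delta,\tag{6}$$
*as long as $z^0,\dots,z^t\in[-2,2]^N$.*

*At most $LN$ agents take part in this. Each remaining agent may be stubborn with any interior belief, or a* follower *who stays within $\varepsilon\delta$ of a chosen register.*

*Proof.* By Lem. 7, for each $g\in\mathcal V$ there is a regular circuit whose rescaled response is within $\delta/2$ of $z_0+g(z_1,\dots,z_r)$ on $[-2,2]^{r+1}$. Give register $k$ its own copy of the circuit for $z_k+V_k(z)$, with one agent per node.

Constant leaves, including those of the extra variable, are stubborn. Every other leaf listens only to the register named by its label, with bias $\beta_0$ and $\omega=1$. Followers are attached in the same way. These edges and the circuit edges get weights $\tau\omega_{ji}$, where $\tau=\tau_0/n$. Each register listens only to the root of its circuit, with bias $\beta_0$ and weight $\sigma\tau$. The small rational constants $\tau_0,\sigma$ are chosen below. We put $\eta=\sigma\tau\beta_0'(0)$.

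The *target* of a circuit agent $i$ is the value of $X_i$ at the current register displacements. For a follower or a non-constant leaf it is the belief of her register. Let $\xi_i$ be belief minus target, and set $\xi=0$ for registers. We start with all $\xi_i=0$.

By regularity, compactness and the mean value theorem, there are $\theta>0$ and $0<D_-\le D_+$ with the following property. If all deviations are at most $\theta$, all these beliefs lie in $(0,1)$, and each follower or non-stubborn circuit agent $i$ satisfies
$$\sum_j\omega_{ji}\beta_{ij}(B_j-B_i)=-\tilde D\,\xi_i+\zeta,\qquad\tilde D\in[D_-,D_+],\qquad|\zeta|\le D_+\max_{j\to i}|\xi_j|.$$
Choose positive tolerances $\theta_i\le\min(\theta,\varepsilon\delta/4)$, from the root downwards, so that $D_+\theta_j\le D_-\theta_i/3$ on every circuit edge $j\to i$. We show by induction on $t$ that $|\xi_i^t|\le\theta_i$.

If this holds at time $t$, the disagreement between register $k$ and its root is $\varepsilon(V_k(z^t)+e)$ with $|e|\le3\delta/4$. Since $\beta_0(d)=\beta_0'(0)d+o(d)$ and $\varepsilon$ is small, (6) follows.

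Each target then moves by at most $C\sigma\tau$ in this step, where $C$ does not depend on $\sigma,\tau,N$. Choose $\tau_0D_+\le1$ and $C\sigma\le D_-\min_i\theta_i/3$. Then
$$|\xi_i^{t+1}|\le(1-\tau D_-)\theta_i+\tfrac13\tau D_-\theta_i+C\sigma\tau\le\theta_i-\tfrac13\tau D_-\theta_i.\tag{7}$$
This completes the induction. Decreasing $\tau_0$ makes the society standard and ensures $\eta\le\delta$. All constants depend only on the finitely many circuits used. ∎

**Remark 1 (Robustness).** The margin in (7) lets us replace the finitely many $\omega_{ji}$ by nearby rationals. The initial beliefs of circuit agents and followers need only lie within their tolerances, which do not depend on $N$ or $n$.

**Theorem 2 (Universality).** *Suppose $\mathcal B$ has no gauge. Let $a\in(0,1)$, let $0<\xi<1/4$, and let $\mathcal F$ be a finite set of continuous functions $\mathbb R^r\to[-1,1]$. For every sufficiently small $\varepsilon=2^{-m}$ there is $L$ with the following property.*

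*For every $F:\mathbb R^N\to[-1,1]^N$ built from $\mathcal F$ and every $n\ge LN$, there are a standard $\mathcal B$-society of $n$ agents and times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\le Ln$. For each $v^0\in[-1,1]^N$ there is an interior initial configuration, depending continuously on $v^0$, from which $N$ fixed agents have beliefs $a+\varepsilon v^t$ with*
$$\|v^{t_{k+1}}-F(v^{t_k})\|_\infty\le\xi\qquad\text{for all }k\ge0.$$
*For $t_k\le t\le t_{k+1}$, each $v_i^t$ is within $\xi$ of the interval between $v_i^{t_k}$ and $F_i(v^{t_k})$.*

*Proof.* Apply Lem. 8 to registers $c\in\mathbb R^2$ and $u,v\in\mathbb R^N$, with the field
$$\begin{aligned}V_c&=(-c_2,c_1)+(1-|c|^2)\,c,\\ V_u&=\Gamma\max(c_1,0)\,\big(F(v)-u\big),\\ V_v&=\Gamma\max(-c_1,0)\,(u-v).\end{aligned}$$
Start from $c^0=(0.3,-1)$ and $u^0=0$. We first choose $\Gamma$ large and then $\delta$ small.

*The clock.* In one step $|c|^2$ changes by $2\eta((1-|c|^2)|c|^2+O(\delta))$, and the argument of $c$ increases by $\eta(1+O(\delta))$. For small $\delta$, therefore, $|c|$ stays in $[0.9,1.1]$ and the argument increases by between $\eta/2$ and $2\eta$.

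Time splits into alternating phases with $c_1>0$ and $c_1\le0$. Each phase has at most $7/\eta$ steps, of which at least $1/\eta$ have $|c_1|\ge0.45$. The numbers $\eta\Gamma|c_1^t|$ lie in $[0,1]$, and over any phase
$$\prod_t\big(1-\eta\Gamma|c_1^t|\big)\le q:=e^{-0.45\Gamma}.$$
The errors in (6) add up to at most $7\delta$ per phase. Let $t_0,t_1,\dots$ be the starts of the phases with $c_1>0$. The clock does not read $u$ or $v$, so these times do not depend on $v^0$.

*One round.* Assume $u^{t_k},v^{t_k}\in[-5/4,5/4]^N$, and put $f=F(v^{t_k})$. Let $\gamma$ bound the change in any member of $\mathcal F$ on $[-2,2]^r$ when its arguments change by at most $7\delta$.

While $c_1>0$, $v$ drifts by at most $7\delta$. Up to the errors, each step replaces $u$ by a convex combination of $u$ and a point within $\gamma$ of $f$. So $u$ ends the phase within $\xi_1=3q+\gamma+7\delta$ of $f$.

While $c_1\le0$, $u$ stays within $\xi_1+7\delta$ of $f$. By the same argument, $v$ ends the phase within $3q+\xi_1+14\delta$ of $f$. Throughout the round, $v$ stays within $\xi_1+21\delta$ of the segment from $v^{t_k}$ to $f$.

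Choose $\Gamma$ and $\delta$ so that $6q+\gamma+28\delta\le\xi$. Then all registers remain in $[-3/2,3/2]$, so (6) applies throughout the round. The assumption holds again at $t_{k+1}$, and the theorem follows by induction. ∎

**Corollary 1 (Chaos and Hardness).** *Suppose $\mathcal B$ has no gauge. The following hold for standard $\mathcal B$-societies and interior initial configurations.*

1. *The update of some society has positive topological entropy.*
2. *In some society, on a nonempty open set of initial configurations, $\liminf\rho(B^t)\le\rho_*/3$ and $\limsup\rho(B^t)\ge2\rho_*/3$.*
3. *Given a society with rational weights and initial beliefs, it is PSPACE-hard to distinguish "$\rho(B^t)\le\rho_*/3$ for all large $t$" from "$\rho(B^t)\ge2\rho_*/3$ for all large $t$". A fixed finite subfamily of $\mathcal B$ suffices.*

*Proof.* We use Th. 2 with $\xi=1/5$.

(1) Take $N=1$ and $F(v)=\sin(2\pi|v|)$. Let $J_+=[1/4,3/4]$ and $J_-=-J_+$. The maps $g_k:v^0\mapsto v^{t_k}$ are continuous. If $g_k$ maps a closed interval $I$ onto $J_+$ or $J_-$, then $g_{k+1}(I)\supseteq[-4/5,4/5]$, because $F$ takes both values $\pm1$ on each of $J_\pm$. Hence $I$ has closed subintervals that $g_{k+1}$ maps onto $J_+$ and onto $J_-$.

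By compactness, every sequence of signs $s_k$ is realized by a run with $v^{t_k}\in J_{s_k}$. This gives $2^k$ runs that are pairwise $\varepsilon/2$-separated within $kLn$ steps. The entropy is at least $(\log2)/(Ln)$.

For (2) and (3) we make one coordinate of $v$, the *flag*, control polarization. Let $a$ be the border between the first two bins. Take $n=(2M+1)LN$, with $MLN$ followers of the flag and $MLN$ stubborn agents at $a/2$. For small $\varepsilon$, the followers are in the first bin when the flag is at most $-1/2$, and in the second bin when it is at least $1/2$. Polarization is continuous in the bin frequencies. So for a large constant $M$ it is at most $\rho_*/3$ in the first case and at least $2\rho_*/3$ in the second.

(2) Take $F(v)=-\max(-1,\min(1,2v))$ and $v^0=1$. The flag alternates between neighbourhoods of $1$ and $-1$. The proof of Th. 2 applies to all nearby values of $(c^0,u^0,v^0)$, with possibly different times $t_k$. Remark 1 covers perturbations of the other beliefs.

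(3) Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. We may assume that it halts on the first cell and then keeps its configuration. Encode each cell, including the state if the head is there, by a constant number of bits in $\{-1,1\}$. Each new bit is one of finitely many Boolean functions of three adjacent cells. Add a flag bit that becomes $1$ if the first cell holds the accepting state, and $-1$ otherwise.

Extend these Boolean functions to continuous functions into $[-1,1]$ that depend only on the signs of their arguments when all arguments have modulus at least $1/2$. The signs of $v^{t_k}$ then follow the computation exactly. From some time on, the flag stays within $2/5$ of $1$ if the machine accepts, and within $2/5$ of $-1$ if it rejects.

Only finitely many circuits and initial targets occur. By Remark 1 they can be replaced by rational data once and for all. The society is then computable from the machine's input in polynomial time. ∎

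Th. 1 and Cor. 1 together give the classification.

**Theorem 3 (Dichotomy).** *A family $\mathcal B$ of biases has a gauge if and only if beliefs converge in every $\mathcal B$-society from every interior configuration. The same equivalence holds for standard societies alone. If $\mathcal B$ has no gauge, all conclusions of Th. 2 and Cor. 1 hold.*

*Proof.* A gauge gives convergence by Th. 1. Without one, the flag in the proof of Cor. 1(2) does not converge. ∎

## 7 Confirmation Bias

We now locate $\phi(d)=d(1-|d|)$ in this classification. From here on $h(x)=x(1-x)$, so that $\Lambda(x)=\log\frac{x}{1-x}$ is the log-odds of the belief $x$.

**Lemma 9 (Log-Odds Gauge).** *The function $h(x)=x(1-x)$ is a gauge for $\{\phi\}$, and (G) is strict for $y\ne x$. Every gauge for $\{\phi\}$ is a constant multiple of $h$.*

*Proof.* By the symmetry $x\mapsto1-x$ we may assume $d=y-x>0$. Let $\Delta$ be the right-hand side of (G) minus the left-hand side. We have $\phi'(d)=1-2d$ and $h(y)-h(x)=d(1-2x-d)$. For $d\le1/2$,
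$$\Delta=(1-2x)d(1-d)-(1-2d)d(1-2x-d)=2d^2(1-y)>0.$$
For $d>1/2$,
$$\Delta=2d^2(1-y)-2(2d-1)y(1-y)\ge2(1-y)(1-d)^2>0.$$

For any gauge, let $d\to1-x$ and $e\to x$ in (2). Both bounds tend to $(1-2x)/(x(1-x))$. This determines the logarithmic derivative of the gauge almost everywhere. ∎

Because the gauge is unique, the classification becomes explicit for every family that contains $\phi$. For a bias $\beta$, call $f(d)=\beta(d)/d$ its *factor*.

**Theorem 4 (Compatible Biases).** *A family of biases containing $\phi$ has a gauge if and only if the factor $f$ of each of its members satisfies*
$$(1-|d|)\,|f'(d)|\le f(d)\qquad\text{for }0<|d|<1.\tag{8}$$

*Proof.* By Lem. 9, we must show that (8) is equivalent to (G) for $h(x)=x(1-x)$. Both conditions imply $f>0$ for $0<|d|<1$. For (G) this is Lem. 1. Under (8), $f(d)/(1-|d|)$ is nondecreasing in $|d|$ on each side of $0$, and it tends to $\beta'(0)>0$ at $0$.

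By symmetry, consider $d=y-x>0$. Put $\kappa=\beta'(d)/\beta(d)=1/d+f'(d)/f(d)$. Then (G) and (8) read, respectively,
$$|\kappa|\,h(y)-\kappa\,h(x)\le1-2x\qquad\text{and}\qquad\frac{1-2d}{h(d)}\le\kappa\le\frac1{h(d)}.$$
Letting $x\to0$ in the first inequality gives the upper bound on $\kappa$. Letting $x\to1-d$ gives the lower bound.

Conversely, the left-hand side of the first inequality is convex in $\kappa$, so it suffices to check the two endpoints. The lower endpoint is $\phi'(d)/\phi(d)$, which is covered by Lem. 9. At the upper endpoint the inequality is $(1-2x-d)/(1-d)\le1-2x$, which reduces to $xd\ge0$. ∎

The factor $1-|d|$ satisfies (8) with equality at every point. Several natural families change behaviour exactly where (8) starts to fail.

**Corollary 2 (Sharp Thresholds).** *For each factor below, the bias $d\,f(d)$ has a gauge exactly in the stated range. All biases in these ranges have the common gauge $x(1-x)$.*

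| Factor $f(d)$ | Parameter | Has a gauge if and only if |
|---|---|---|
| $1-\lambda\lvert d\rvert$ | $\lambda\ge0$ | $\lambda\le1$ |
| $(1-\lvert d\rvert)^p$ | $p>0$ | $p\le1$ |
| $1-\lvert d\rvert^p$ | $p>0$ | $p\ge1$ |
| $\exp(-d^2/2\sigma^2)$ | $\sigma>0$ | $\sigma\ge1/2$ |

*Proof.* For $0<d<1$, condition (8) becomes, in turn, $\lambda\le1$, $p\le1$, $pd^{p-1}(1-d)\le1-d^p$, and $d(1-d)\le\sigma^2$. These hold in the stated ranges, the third by convexity of $d^p$.

Outside these ranges $\beta'(1/2)<0$, so $\beta'(d)<0$ for some $d\in(0,1/2)$. Since $\beta$ is odd, this contradicts (2) for $e=d$ and $x\in(d,1-d)$, whatever the gauge. ∎

**Example 3 (Two convergent biases that are jointly chaotic).** The bias $\psi(d)=\sin(\pi d)/\pi$ has the gauge $\sin\pi x$, for which (G) reduces to $|\cos\pi(y-x)|\sin\pi y\le\sin\pi y$. Its factor violates (8), since $(1-d)|f'(d)|/f(d)=(\pi+4/3)/4>1$ at $d=3/4$. So interior beliefs always converge in societies that use only $\phi$ or only $\psi$, while societies that use both can be chaotic.

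The simulations of [1] include unrelenting influencers with beliefs $0$ and $1$, which Th. 1 does not cover. For $\phi$ the restriction can be removed. The proof is in Appendix A.

**Theorem 5 (Convergence under Confirmation Bias).** *Consider any influence graph with the bias $\phi$ on every edge, and any $B^0\in[0,1]^{\mathcal A}$.*

1. *Every agent's belief converges. Hence polarization is eventually constant, provided no limit belief is a border between two bins.*
2. *Suppose each source component contains an agent whose initial belief is in $(0,1)$. Then the limit is the only equilibrium with its values on the source components. In particular, it does not depend on the initial beliefs of the other agents.*

## 8 Conclusions

For the biases of Def. 1 and interior initial beliefs, one linear inequality separates convergence on all influence graphs from chaos and general computation. The confirmation bias of [1] satisfies this inequality in exactly one scale, the log-odds. Its beliefs always converge, although arbitrarily small strengthenings of the bias make long-run polarization PSPACE-hard to predict.

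Some questions remain. We treated initial beliefs equal to $0$ or $1$ only for $\phi$. We gave no rate of convergence, and no efficient algorithm for the limit when a gauge exists. Discontinuous biases, such as hard confidence bounds, are outside the classification.

## A Proofs

### A.1 Convergence under confirmation bias: Theorem 5(1)

Call $0$ and $1$ the *poles*, and let $c=1-\max_i\sum_jw_{ji}>0$. Each new belief is a convex combination that gives weight at least $c$ to the agent's own belief. Also, $\phi$ vanishes only at $0$ and $\pm1$. For a pole $v$ we therefore have:

- **(P1)** $|\mu(B)_i-v|\ge c\,|B_i-v|$.
- **(P2)** If $\mu(B)_i=v$, then $B_i=v$, and every agent who influences $i$ is at a pole in $B$.

We treat the strongly connected components in topological order. Let $S$ be a component, and let $E$ be the set of outside agents who directly influence it. By induction, $B_j^t\to b_j$ for each $j\in E$.

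If all agents of $S$ are at poles at all times, they never move, by (P2). Otherwise, by (P2) and strong connectivity, they all have beliefs in $(0,1)$ from some time on. We assume the latter.

Let $G:[0,1]^S\to[0,1]^S$ be the update with each $j\in E$ held at $b_j$. For every fixed $k$,
$$B^{t+k}|_S=G^k(B^t|_S)+o(1).\tag{9}$$
So the compact set $\Omega$ of accumulation points of $B^t|_S$ satisfies $G(\Omega)=\Omega$.

For $i\in S$ put
$$\nu_i=\sum_{j\in E,\ b_j=1}w_{ji}-\sum_{j\in E,\ b_j=0}w_{ji}.$$
Since $\phi(1-x)=h(x)=-\phi(-x)$, the agents of $E$ whose limits are poles contribute $\nu_ih(z_i)$ to $G(z)_i$. Call $S$ *neutral* if every $b_j$ is a pole and every $\nu_i$ is $0$. Source components are neutral.

**Case 1: $S$ is neutral.** Let $\mathit{max}^t$ and $\mathit{min}^t$ be the extreme beliefs in $S$. Fix $\theta\in(0,1/4)$, and let $t$ be so large that $|B_j^t-b_j|\le\theta$ for all $j\in E$. Put $U=\max(\mathit{max}^t,1/2+\theta)$. Then
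$$\phi(B_j^t-U)\le\phi(b_j-U)\qquad(j\in E).$$
For $b_j=1$ this holds because $\phi$ increases on $[-1/2,1/2]$. For $b_j=0$ it holds because $\phi$ decreases on $[-1,-1/2]$. Self-monotonicity now gives $B_i^{t+1}\le U+\nu_ih(U)=U$ for all $i\in S$.

Thus $\max(\mathit{max}^t,1/2+\theta)$ is eventually nonincreasing. Symmetrically, $\min(\mathit{min}^t,1/2-\theta)$ is eventually nondecreasing. It follows that $\Omega\subset(0,1)^S$. Since $\theta$ is arbitrary, both $\max(\mathit{max}^t,1/2)$ and $\min(\mathit{min}^t,1/2)$ converge.

On $\Omega$, the map $G$ multiplies $z$ by a stochastic matrix whose entries on the diagonal and on the edges of $S$ are at least some $\gamma>0$. A product of $|S|$ such matrices has all entries at least $\gamma^{|S|}$. So $G^{|S|}$ shrinks $\max z-\min z$ by a fixed factor. As $G(\Omega)=\Omega$, this difference vanishes on $\Omega$. Hence $\mathit{max}^t-\mathit{min}^t\to0$, and for $i\in S$,
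$$B_i^t=\max(\mathit{max}^t,\tfrac12)+\min(\mathit{min}^t,\tfrac12)-\tfrac12+o(1).$$
All beliefs in $S$ converge to a common value in $(0,1)$.

**Case 2: $S$ is not neutral and $\Omega\subset(0,1)^S$.** For $j\in S\cup E$, let $l_j=\liminf B_j^t$ and $u_j=\limsup B_j^t$. Suppose $\ell=\max_{i\in S}\operatorname{dist}(l_i,u_i)$ is positive, and let $i$ attain it.

Choose $z,z'\in\Omega$ with $G(z)_i=l_i$ and $G(z')_i=u_i$, and put $z_j=z_j'=b_j$ for $j\in E$. By self-monotonicity,
$$\sum_jw_{ji}\frac{\phi(z_j'-u_i)}{h(u_i)}\ \ge\ 0\ \ge\ \sum_jw_{ji}\frac{\phi(z_j-l_i)}{h(l_i)}.$$
Each term on the left is at most the corresponding term on the right. For $j\in E$ with $b_j$ a pole the two terms are equal, and for all other $j$ this is Lem. 2. So both sums vanish, and they agree term by term.

By the strictness in Lems. 2 and 9, each $j$ that influences $i$ either belongs to $E$ and tends to a pole, or has $z_j=l_i$ and $z_j'=u_i$. In the second case $j$ lies in $S$, also attains $\ell$, and contributes $0$ to both sums. Therefore $\nu_i=0$. By strong connectivity these conclusions extend to every $i\in S$, so $S$ is neutral. This contradiction shows that $\ell=0$.

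**Case 3: $S$ is not neutral and some point of $\Omega$ has an entry at a pole.** Take successive $G$-preimages of that point in $\Omega$ and apply (P2). We find that $\Omega$ contains a vertex $v\in\{0,1\}^S$, and that every $b_j$ is a pole. We show that $B^t|_S\to v$.

Put $v_j=b_j$ for $j\in E$, and $e_j^t=|B_j^t-v_j|$ for $j\in S\cup E$. When all these numbers are at most $1/4$, the identity $\phi(1-s)=\phi(s)$ on $[0,1]$ gives, for $i\in S$,
$$e_i^{t+1}=e_i^t+\sum_{j:\,v_j=v_i}w_{ji}\,\phi(e_j^t-e_i^t)+\sum_{j:\,v_j\ne v_i}w_{ji}\,\phi(e_j^t+e_i^t).$$
In this range the right-hand side is strictly increasing in $e_i^t$, and in each $e_j^t$ with $w_{ji}>0$.

Let $H$ be the map on $[0,1/4]^S$ obtained by setting $e_j=0$ for $j\in E$. It is $G$ in the new coordinates. Writing $e^t$ for the vector indexed by $S$, we have $e^{t+1}\ge H(e^t)$ in this range. Moreover $H(e)=Me+O(|e|^2)$, where $M$ is nonnegative and irreducible with positive diagonal. By the Perron–Frobenius theorem, its spectral radius $\lambda$ has positive left and right eigenvectors $q$ and $p$.

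Suppose $\lambda>1$. Then there is $r>0$ such that, for large $t$, $q\cdot e^t\le r$ implies $q\cdot e^{t+1}\ge q\cdot e^t$. If instead $q\cdot e^t>r$, then $q\cdot e^{t+1}\ge cr$ by (P1). Since $q\cdot e^t>0$ for large $t$, it stays bounded away from $0$. This contradicts $v\in\Omega$. Hence $\lambda\le1$.

We next construct small trapping boxes around $v$. Let $x=P/(1+P)$ and $y=Q/(1+Q)$ be at most $1/4$, with $P>0$ and $Q\ge0$. Direct calculation gives
$$\frac{\phi(y-x)}{h(x)}=\frac{Q-P}{P}\cdot\frac{1+2\min(P,Q)+PQ}{(1+Q)^2}\ \le\ \frac{Q-P}{P},$$
$$\frac{\phi(y+x)}{h(x)}=\frac{(P+Q+2PQ)(1-PQ)}{P(1+Q)^2}\ \le\ \frac{Q+P}{P}.$$
The first inequality is strict unless $Q\in\{0,P\}$. The second is strict unless $Q=0$.

For small $s>0$, put $\bar e_i=sp_i/(1+sp_i)$. Apply the two inequalities with $P=sp_i$ and $Q=sp_j$, where $p_j=0$ for $j\in E$. Summing gives
$$\frac{H(\bar e)_i-\bar e_i}{h(\bar e_i)}\le\frac{(Mp)_i-p_i}{p_i}=\lambda-1\le0.$$
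If $H(\bar e)=\bar e$, then $\lambda=1$, and every edge $j\to i$ inside $S$ has $v_j=v_i$ and $p_j=p_i$. In that case $0=(Mp)_i-p_i=\pm\nu_ip_i$ for all $i$, so $S$ would be neutral. Therefore $H(\bar e)\le\bar e$, with strict inequality in some coordinate.

By monotonicity, $H$ preserves the box $\{0\le e\le\bar e\}$. Each further application of $H$ spreads the strict inequality along the edges of $S$. So $H^{|S|}(\bar e)<\bar e$ in every coordinate.

By (9), for large $t$ the inequality $e^t\le\bar e$ implies $e^{t+|S|}\le\bar e$, and $e^{t+k}\le\bar e+o(1)$ for $0\le k<|S|$. Since $v\in\Omega$, the inequality $e^t\le\bar e$ holds at arbitrarily late times. Hence $\limsup_te_i^t\le\bar e_i$ for all $i\in S$. Letting $s\to0$ gives $e^t\to0$. ∎

### A.2 Uniqueness of the limit: Theorem 5(2)

By Case 1, each source component converges to a value in $(0,1)$. This value is determined by the component's own initial beliefs.

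Let $X$ and $X'$ be equilibria with these values on the source components. Every agent can be reached from a source component, so (P2) shows that $X$ and $X'$ are interior.

Suppose $\operatorname{dist}(X,X')>0$ is attained at $i$, say with $X_i<X_i'$. Both
$$\sum_jw_{ji}\frac{\phi(X_j-X_i)}{h(X_i)}\qquad\text{and}\qquad\sum_jw_{ji}\frac{\phi(X'_j-X'_i)}{h(X'_i)}$$
vanish. By Lems. 2 and 9 they agree term by term, and every $j$ that influences $i$ has $X_j=X_i$ and $X_j'=X_i'$. Following a path backwards from $i$ to a source component, we reach an agent on whom $X$ and $X'$ agree. This contradicts $X_i<X_i'$, so $X=X'$. ∎
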